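\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\Blm}{\boldsymbol\lambda}
\newcommand{\Bz}{\boldsymbol\zeta}
\newcommand{\Lag}{\mathcal L}
\newcommand{\lmax}{\lambda_{\max}(W)}
\newcommand{\lmin}{\lambda^+_{\min}(W)}

\title{\bf On Large Deviations of a Primal--Dual Method\\ over Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe on the communication and oracle complexity of an accelerated method with a stochastic dual oracle. All errors of the method are collected in one vector, whose norm after an iteration is at most what the noise alone would have made it. A single Chernoff bound for this vector gives both the accuracy and the consensus guarantee. No concentration inequality is quoted, the constants are explicit, and the logarithms of the number of iterations disappear.
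\end{abstract}

\section{Introduction}

In decentralized optimization, $m$ agents placed at the vertices of a graph solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \sum_{i=1}^m f_i(x),
\end{equation}
where the convex function $f_i$ is private to agent $i$ and messages travel only along edges. The cost of a method is measured in communication rounds and in oracle calls per agent. Accelerated gradient methods for the dual problem are a standard way to keep the first cost small \cite{scaman,uribe}.

This paper concerns the case of a noisy dual oracle. Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe \cite[Theorem~2]{source} proved that, with growing batches, the deterministic number of rounds still suffices with high probability, up to logarithmic factors. The difficulty is that the dual problem is unconstrained, so the noise is multiplied by iterates that have no a priori bound. Their proof starts from a bound on the iterates that is exponential in the number of steps. It improves this bound by a martingale inequality with random variances \cite{jin} and a nonlinear recurrence, and then recovers the primal solution by two further applications of the vector inequality of \cite{jn}. The same technique is extended to biased oracles in \cite[Theorem~5.1]{gdg}. We know of no other proof of the theorem.

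For primal methods, unbounded iterates have since been handled more directly, by recursively chosen weights in the moment generating function \cite{liu} or by normalizing with the running maximum of the distance to the solution \cite{liuzhou}. Applied to the dual problem, the argument of \cite{liu} would shorten the bound on the iterates. One would still need a vector inequality for the batch averages, a deviation bound for the primal output, and the recovery of the primal guarantees.

Here all of these come from one estimate. We put the dual distance, the square root of the accumulated Lagrangian gap and the accumulated primal noise into one vector, and follow it one sample at a time. It moves as a random walk interrupted by jumps that do not increase its norm, and such jumps are harmless in a Chernoff bound for the norm.

This reduction is our contribution; its ingredients have precedents. Bounding a vector martingale through a smooth function of its norm is the method of Pinelis \cite{pinelis} and of Juditsky and Nemirovski \cite{jn}, and Lemma~\ref{lem:walk} is a variant of their inequalities. Altschuler and Talwar \cite{at} used the fact that such functions tolerate norm-reducing steps to study the Langevin algorithm. Law, Walton and Yang \cite{lwy} take the square root of the usual Lyapunov function of stochastic gradient descent before exponentiating. Lemma~\ref{lem:step} is the standard one-step estimate for accelerated methods \cite{lan,source}, with a square completed. Reading the constraint violation off the dual iterate is familiar from deterministic dual methods; see, e.g., \cite{np}.

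\medskip
\noindent\textbf{Notation:}
All vector norms are Euclidean. For a positive semidefinite matrix $W$, the numbers $\lmax$ and $\lmin$ are its largest and its smallest positive eigenvalue, and $\chi(W)$ is their ratio. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it stays convex after $\frac\mu2\|\cdot\|^2$ is subtracted.

\section{The dual distributed method}

Let $\bar W$ be the Laplacian of a connected graph on the agents, and let $W=\bar W\otimes I_n$. For $\x=(x_1,\dots,x_m)\in\R^{nm}$, the equation $\sqrt W\x=0$ says that all $x_i$ agree. So \eqref{eq:problem} amounts to minimizing $F(\x)=\sum_i f_i(x_i)$ subject to $\sqrt W\x=0$. Throughout, $F$ is closed, $\mu$-strongly convex and differentiable at the solution $\x^*$, and $M_F=\|\nabla F(\x^*)\|$.

Write $\x(\bu)$ for the maximizer of $\la\bu,\x\ra-F(\x)$. The dual objective and its gradient are
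\begin{equation}\label{eq:dual}
\psi(\y)=\max_{\x}\big\{\la\y,\sqrt W\x\ra-F(\x)\big\},\qquad \nabla\psi(\y)=\sqrt W\,\x(\sqrt W\y).
\end{equation}
The conjugate of a $\mu$-strongly convex function is $1/\mu$-smooth, so $\psi$ is $L_\psi$-smooth with a constant $L_\psi\le\lmax/\mu$. We fix a minimizer $\y^*$ of $\psi$ and a number $R_\y\ge\|\y^*\|$. One can always take $R_\y=M_F/\sqrt{\lmin}$ (see Section~\ref{sec:aux}), and this is the bound used in \cite{source}.

\subsection{Convergence with a Stochastic Dual Oracle}

The map $\x(\cdot)$ is available through samples $\x(\bu,\xi)$, each costing one oracle call per agent. For all $\bu$ they satisfy
\begin{equation}\label{eq:oracle}
\E_\xi\,\x(\bu,\xi)=\x(\bu),\qquad
\E_\xi\exp\big(\|\x(\bu,\xi)-\x(\bu)\|^2/\sigma_\x^2\big)\le e .
\end{equation}
Put $\sigma_\psi^2=\lmax\,\sigma_\x^2$. Algorithm~\ref{alg} is Algorithm~2 of \cite{source}. If the agents store their blocks of $\sqrt W\Blm^k$, $\sqrt W\Bz^k$ and $\sqrt W\y^k$, an iteration needs one multiplication by $W$, that is, one communication round.

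\begin{algorithm}[ht]
\caption{Accelerated dual method with batches}\label{alg}
\begin{algorithmic}[1]
\Require Positive integers $N,r_1,\dots,r_N$; $\ \y^0=\Bz^0=0$, $A_0=0$.
\For{$k=1,\dots,N$}
\State Define $\alpha_k>0$ and $A_k$ by $A_k=A_{k-1}+\alpha_k=2L_\psi\alpha_k^2$.
\State $\Blm^k=(A_{k-1}\y^{k-1}+\alpha_k\Bz^{k-1})/A_k$.
\State $\tilde\x^k=\frac1{r_k}\sum_{s=1}^{r_k}\x(\sqrt W\Blm^k,\xi^k_s)$, with fresh independent samples $\xi^k_s$.
\State $\Bz^k=\Bz^{k-1}-\alpha_k\sqrt W\tilde\x^k$.
\State $\y^k=(A_{k-1}\y^{k-1}+\alpha_k\Bz^k)/A_k$.
\EndFor
\Ensure $\x^N=\frac1{A_N}\sum_{k=1}^N\alpha_k\tilde\x^k$ and $\y^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Let $0<\e\le L_\psi R_\y^2$ and $\delta\in(0,1)$. Suppose that $F$ is $L_F$-Lipschitz on the ball $\mathcal B=\{\x:\|\x-\x^*\|\le\sqrt{\e/\mu}\}$, and put $\kappa=\max\big\{1,\ L_F/(R_\y\sqrt{\lmax})\big\}$. If
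\begin{equation}\label{eq:params}
N\ge 9R_\y\sqrt{\frac{L_\psi}{\e}},\qquad
r_k\ge\frac{162\,\kappa^2\sigma_\psi^2\,\alpha_k\ln(e/\delta)}{\e}\quad(k=1,\dots,N),
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
F(\x^N)-F(\x^*)\le F(\x^N)+\psi(\y^N)\le\e,\qquad \|\sqrt W\x^N\|\le\e/R_\y .
\end{equation}
For $R_\y\le M_F/\sqrt{\lmin}$ and the smallest integers allowed by \eqref{eq:params}, the numbers of rounds and of oracle calls per agent satisfy, with absolute constants,
\begin{equation}\label{eq:cost}
N=O\Bigg(\sqrt{\frac{M_F^2}{\mu\e}\chi(W)}\Bigg),\qquad
\sum_{k=1}^N r_k=O\Bigg(\max\Bigg\{\frac{\kappa^2\sigma_\psi^2M_F^2}{\e^2\lmin}\ln\frac e\delta,\ \sqrt{\frac{M_F^2}{\mu\e}\chi(W)}\Bigg\}\Bigg).
\end{equation}
\end{theorem}

This contains \cite[Theorem~2]{source}. The two statements compare as follows.
\begin{itemize}
\item \emph{Logarithms.} The batches in \cite{source} carry the factor $\ln(N/\delta)$. They are covered because $N\ge9>e$, and for them \eqref{eq:cost} holds with $\ln(N/\delta)$ in place of $\ln(e/\delta)$. Our bound on $N$ has no logarithm, and the failure probability is $\delta$ instead of $4\delta$.

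\item \emph{Hypotheses.} The proof in \cite{source} assumes $\e N^2=O(L_\psi R_\y^2)$, so replacing $\e$ by $\min\{\e,L_\psi R_\y^2\}$ changes only constants. Lipschitz continuity is required there on a ball about the origin of radius at least $\|\x^*\|+R_\y\sqrt{\lmax}/\mu$. That ball contains $\mathcal B$.

\item \emph{The factor $\kappa$.} The ratio $L_F/(R_\y\sqrt{\lmax})$ also occurs in the final estimate of \cite{source}, where it is absorbed into the asymptotic notation. We display it, and Section~\ref{sec:example} shows that some dependence on $L_F$ is necessary. Applying Theorem~\ref{thm} with $\kappa R_\y$ in place of $R_\y$ moves the factor from the batch sizes to $N$. For a fixed problem and small $\e$ it plays no role. Indeed, the subgradients of $F$ at $\x$ tend to $\nabla F(\x^*)$ as $\x\to\x^*$ \cite[Corollary~24.5.1]{rock}, so the best $L_F$ tends to $M_F$ as $\e\to0$. With $R_\y=M_F/\sqrt{\lmin}$ this gives $\kappa\to1$.
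\end{itemize}

The proof rests on two lemmas, which are proved together with the theorem in the Appendix. The first is the only probabilistic tool.

\begin{lemma}\label{lem:walk}
Let $p_0$ be a fixed vector in a Euclidean space, and let $p_t,\eta_t$ $(t=1,\dots,T)$ be random vectors adapted to a filtration $(\mathcal F_t)_{t=0}^T$. Suppose that, for some constants $\sigma_t>0$,
\[
\E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad
\E\big[\exp(\|\eta_t\|^2/\sigma_t^2)\mid\mathcal F_{t-1}\big]\le e,\qquad
\|p_t\|\le\|p_{t-1}+\eta_t\| .
\]
Put $v=\sum_t\sigma_t^2$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|p_T\|\le\|p_0\|+\sqrt{6v\ln(e/\delta)} .
\]
\end{lemma}

The second holds for every realization of the samples. Define the Lagrangian at $\y^*$, the exact oracle answer, the weighted noise and the accumulated gap by
\begin{gather*}
\Lag(\x)=F(\x)-\la\y^*,\sqrt W\x\ra,\qquad
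\bar\x^k=\x(\sqrt W\Blm^k),\qquad
\w^k=\alpha_k(\tilde\x^k-\bar\x^k),\\
G_k=A_k\psi(\y^k)+\sum_{j=1}^k\alpha_j\Lag(\bar\x^j),\qquad G_0=0 .
\end{gather*}

\begin{lemma}\label{lem:step}
For $k=1,\dots,N$ we have $G_k\ge0$ and
\[
\|\Bz^k-\y^*\|^2+2G_k\le\|\Bz^{k-1}-\y^*-\sqrt W\w^k\|^2+\|\sqrt W\w^k\|^2+2G_{k-1}.
\]
\end{lemma}

\subsection{Example: Dependence on the Lipschitz Constant}\label{sec:example}

This example is not used in the proof. Take two agents joined by an edge and $n=1$, so that $\|\sqrt W\x\|=|x_1-x_2|$. For $K\ge1$ let
\[
F(\x)=\tfrac K2\|\x\|^2+x_1-x_2,\qquad \x(\bu,\xi)=\x(\bu)+\xi,\qquad \xi\sim\mathcal N(0,I_2).
\]
The oracle is the gradient of the conjugate of $F(\cdot-\xi)$, so it has the form considered in \cite{source}. We have $\x^*=0$, and the constants $\mu=1$, $L_\psi=2$, $M_F=\sqrt2$, $R_\y=1$, $\sigma_\x=2$ are valid for every $K$.

The coordinates of $\x(\sqrt W\y)=(\sqrt W\y-(1,-1))/K$ sum to zero for every $\y$. Hence $Z=x_1^N+x_2^N$ is a nondegenerate Gaussian variable whose law depends only on $N$ and the $r_k$. The inequalities \eqref{eq:claim} imply $KZ^2/4\le\frac K2\|\x^N\|^2\le2\e$, and the probability of this tends to $0$ as $K\to\infty$. So no choice of $N$ and $r_k$ based only on $\e$, $\delta$, $W$ and the five constants above can guarantee \eqref{eq:claim}.

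\section{Conclusion}

The large deviation theorem of \cite{source} follows from a one-step inequality and one Chernoff bound. Once the errors are treated as a single vector, there is no need for a preliminary bound on the iterates, a recurrence, a separate estimate for the batches or a union bound. The argument uses the Euclidean norm and an unbiased oracle with light tails. We have not treated the biased oracles of \cite{gdg}.

\section{Appendix}

\subsection{Auxiliary results}\label{sec:aux}

We recall three standard facts, with their proofs.

\medskip\noindent\emph{A dual solution} (cf.\ \cite{llz}).
By optimality, $\nabla F(\x^*)$ is orthogonal to $\ker W$. So the equation $\sqrt W\y=\nabla F(\x^*)$ has a solution of norm at most $M_F/\sqrt{\lmin}$. This solution minimizes $\psi$, because $\nabla\psi(\y)=\sqrt W\x^*=0$.

\medskip\noindent\emph{The Lagrangian.}
The minimizer $\x(\sqrt W\y^*)$ of $\Lag$ is feasible, since $\nabla\psi(\y^*)=0$, and $\Lag=F$ on the feasible set. Hence this minimizer is $\x^*$, and $\psi(\y^*)=-\Lag(\x^*)=-F(\x^*)$. As $\Lag$ is $\mu$-strongly convex, for all $\x$ and $\y$,
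\begin{equation}\label{eq:gap}
\psi(\y)\ge-F(\x^*),\qquad \psi(\y)+\Lag(\x)\ge\frac\mu2\|\x-\x^*\|^2 .
\end{equation}

\noindent\emph{The step sizes.}
Since $\alpha_k=\sqrt{A_k/(2L_\psi)}$, the difference $\sqrt{A_k}-\sqrt{A_{k-1}}=\alpha_k/(\sqrt{A_k}+\sqrt{A_{k-1}})$ lies between $1/\sqrt{8L_\psi}$ and $1/\sqrt{2L_\psi}$. Therefore
\begin{equation}\label{eq:A}
\frac{N^2}{8L_\psi}\le A_N\le\frac{N^2}{2L_\psi}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
For $\theta>0$ let $h(p)=\sqrt{1+\theta^2\|p\|^2}$. Fix $t$, write $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$, and put
\[
\Delta=h(p_{t-1}+\eta_t)-h(p_{t-1}),\qquad \tau=\theta\sigma_t,\qquad X=\|\eta_t\|/\sigma_t .
\]
By concavity of the square root and $h\ge1$,
\[
\Delta\le\frac{\theta^2\la p_{t-1},\eta_t\ra}{h(p_{t-1})}+\frac{\tau^2X^2}2 .
\]
The inequality $a\le e^{a-1}$ gives $\E_tX^2\le1$, so $\E_t\Delta\le\tau^2/2$. Next, $h$ is $\theta$-Lipschitz, so $|\Delta|\le\tau X\le(\tau^2+X^2)/2$. Taylor's formula and $a\le e^{a-1}$ with $a=X^2/2$ yield
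\[
e^\Delta-1-\Delta\le\frac{\Delta^2}2e^{|\Delta|}
\le\tau^2e^{\tau^2/2}\cdot\frac{X^2}2e^{X^2/2}
\le\tau^2e^{\tau^2/2}e^{X^2-1}.
\]
Hence
\[
\E_te^\Delta\le1+\tau^2/2+\tau^2e^{\tau^2/2}\le(1+\tau^2)e^{\tau^2/2}\le e^{3\tau^2/2}.
\]
Since $h$ increases with the norm, $h(p_t)\le h(p_{t-1})+\Delta$. Iterating over $t$ gives $\E e^{h(p_T)}\le e^{h(p_0)+3\theta^2v/2}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\theta\|p_T\|\le h(p_T)\le1+\theta\|p_0\|+\tfrac32\theta^2v+\ln(1/\delta).
\]
Take $\theta^2=2\ln(e/\delta)/(3v)$ and divide by $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $G_k=\sum_{j\le k}\alpha_j\big(\psi(\y^k)+\Lag(\bar\x^j)\big)\ge0$ by \eqref{eq:gap}. Put
\[
z=\Bz^{k-1}-\y^*,\qquad d=\Bz^k-\Bz^{k-1},\qquad b=\sqrt W\w^k .
\]
The updates give $\y^k-\Blm^k=(\alpha_k/A_k)\,d$ and $\alpha_k\sqrt W\bar\x^k=-(d+b)$. By \eqref{eq:dual}, the affine function $\ell(\y)=\la\y,\sqrt W\bar\x^k\ra-F(\bar\x^k)$ is the tangent to $\psi$ at $\Blm^k$. It satisfies $\ell\le\psi$ and $\ell(\y^*)=-\Lag(\bar\x^k)$. By smoothness and $A_k=2L_\psi\alpha_k^2$,
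\begin{align*}
A_k\psi(\y^k)&\le A_k\ell(\y^k)+\tfrac14\|d\|^2
=A_{k-1}\ell(\y^{k-1})+\alpha_k\ell(\Bz^k)+\tfrac14\|d\|^2\\
&\le A_{k-1}\psi(\y^{k-1})-\alpha_k\Lag(\bar\x^k)-\la d+b,\,z+d\ra+\tfrac14\|d\|^2 .
\end{align*}
Thus
\begin{align*}
\|z+d\|^2+2(G_k-G_{k-1})&\le\|z+d\|^2-2\la d+b,\,z+d\ra+\tfrac12\|d\|^2\\
&=\|z-b\|^2+\|b\|^2-\tfrac12\|d+2b\|^2 ,
\end{align*}
and we drop the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\rho=\kappa\sqrt{\lmax}$ and $Q=\frac13\sqrt{\e A_N}$. Then $\sqrt W$ has operator norm at most $\rho$, and $L_F\le\rho R_\y$. Also $Q\ge R_\y$, by \eqref{eq:params} and \eqref{eq:A}.

\medskip\noindent\emph{Step 1: the error vector.}
Let $S^k=\sum_{j\le k}\w^j$. Define vectors $P^k$ and a linear map $U$ with values in $\R^{3nm+1}$ by
\[
P^k=\big(\Bz^k-\y^*,\ 0,\ \rho S^k,\ \sqrt{2G_k}\big),\qquad
U\w=\big(-\sqrt W\w,\ \sqrt W\w,\ \rho\w,\ 0\big).
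\]
Then $\|P^0\|\le R_\y$ and $\|U\w\|^2\le3\rho^2\|\w\|^2$. Adding $\rho^2\|S^k\|^2$ to both sides of Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:key}
\|P^k\|\le\|P^{k-1}+U\w^k\| .
\end{equation}

Number all samples $t=1,\dots,T$ in the order they are drawn, and let $\mathcal F_t$ be generated by the first $t$ of them. If sample $t$ is $\xi^k_s$, put
\[
\eta_t=\frac{\alpha_k}{r_k}\,U\big(\x(\sqrt W\Blm^k,\xi^k_s)-\bar\x^k\big),\qquad
\sigma_t^2=\frac{3\rho^2\sigma_\x^2\alpha_k^2}{r_k^2}.
\]
The point $\Blm^k$ is determined by earlier batches, so \eqref{eq:oracle} gives the first two conditions of Lemma~\ref{lem:walk}. Set $p_0=P^0$ and $p_t=p_{t-1}+\eta_t$, except that $p_t=P^k$ when $t$ is the last sample of batch $k$. The $\eta_t$ of batch $k$ add up to $U\w^k$, so \eqref{eq:key} gives the third condition. By \eqref{eq:params},
\[
6v\ln(e/\delta)=18\,\kappa^2\sigma_\psi^2\ln(e/\delta)\sum_{k=1}^N\frac{\alpha_k^2}{r_k}\le\frac{\e A_N}9=Q^2 .
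\]
Hence $\|P^N\|\le R_\y+Q\le2Q$ with probability at least $1-\delta$. From now on we work on this event, where
\begin{equation}\label{eq:three}
\|\Bz^N-\y^*\|\le2Q,\qquad \rho\|S^N\|\le2Q,\qquad G_N\le2Q^2 .
\end{equation}

\noindent\emph{Step 2: consensus.}
Summing the updates of $\Bz^k$ gives $\Bz^N=-A_N\sqrt W\x^N$. Since $A_N=9Q^2/\e$,
\begin{equation}\label{eq:feas}
\|\sqrt W\x^N\|=\frac{\|\Bz^N\|}{A_N}\le\frac{3Q}{A_N}\le\frac{\e}{3R_\y}.
\end{equation}

\noindent\emph{Step 3: accuracy.}
Let $\hat\x=\frac1{A_N}\sum_k\alpha_k\bar\x^k$. By \eqref{eq:gap}, the convexity of $\Lag$ and \eqref{eq:three},
\[
\frac\mu2\|\hat\x-\x^*\|^2\le\psi(\y^N)+\Lag(\hat\x)\le\frac{G_N}{A_N}\le\frac{2\e}9,\qquad
\|\x^N-\hat\x\|=\frac{\|S^N\|}{A_N}\le\frac{2\e}{9\rho R_\y}.
\]
The first chain gives $\|\hat\x-\x^*\|\le\frac23\sqrt{\e/\mu}$. The second gives $\|\x^N-\hat\x\|\le\frac29\sqrt{\e/\mu}$, because $\e\le L_\psi R_\y^2\le\rho^2R_\y^2/\mu$. So $\hat\x$ and $\x^N$ lie in $\mathcal B$, where $\Lag$ is $2\rho R_\y$-Lipschitz. Together with \eqref{eq:feas}, this gives
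\begin{align*}
F(\x^N)+\psi(\y^N)
&=\big[\psi(\y^N)+\Lag(\hat\x)\big]+\big[\Lag(\x^N)-\Lag(\hat\x)\big]+\la\y^*,\sqrt W\x^N\ra\\
&\le\frac{2\e}9+\frac{4\e}9+\frac\e3=\e .
\end{align*}
Since $\psi(\y^N)\ge-F(\x^*)$, this proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: cost.}
As $\e\le L_\psi R_\y^2$, the smallest admissible $N$ is at most $10R_\y\sqrt{L_\psi/\e}$. Then $A_N\le50R_\y^2/\e$ by \eqref{eq:A}, and the smallest admissible batches satisfy
\[
\sum_{k=1}^Nr_k\le N+\frac{162\,\kappa^2\sigma_\psi^2A_N}{\e}\ln\frac e\delta
\le N+\frac{8100\,\kappa^2\sigma_\psi^2R_\y^2}{\e^2}\ln\frac e\delta .
\]
Substituting $L_\psi\le\lmax/\mu$ and $R_\y^2\le M_F^2/\lmin$ gives \eqref{eq:cost}.
\end{proof}

\end{document}
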